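# On the Provable Benefit of Depth for Learning Long Sequences with Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that SGD efficiently trains a Gaussian ReLU recurrent neural network (RNN) on long-range targets shrink the inputs, or the input weights, by a power of the sequence length $L$. We determine what happens without this rescaling. The answer depends on the number $D$ of stacked recurrent layers. For over-parameterized networks of width $m$, with standard $N(0,2/m)$ initialization and unit-norm signals between layers, we prove:

1. For fixed $D$, learning the first bit of a random string takes
$$\exp\Big((1+o(1))\,(3/2)^{D+1}(\kappa L)^{(2/3)^D}\Big)$$
SGD steps, where $\kappa=2\sqrt2/(3\pi)$. Every added layer therefore gives a superpolynomial gain. No other fixed recurrent variances improve the exponent $(2/3)^D$ for all positions of the bit.
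2. Depth $\log_{3/2}\log L-O(1)$ is necessary and sufficient for polynomial complexity. At this depth, SGD learns degree-$p$ polynomial targets of the whole sequence with $L^{O(p)}$ samples, steps and neurons.

## 1 Introduction

An RNN reads $x=(X_1,\dots,X_L)$ through the recursion $h_l=\phi(Wh_{l-1}+AX_l)$, where $\phi(z)=\max(z,0)$. A basic question is how the cost of learning grows with $L$. For wide networks with Gaussian weights, the following is known.

- *Sums of functions of single tokens are learnable if the tokens are scaled by a small factor that depends on $L$ and on the target* [2].
- *Functions of the whole sequence are learnable if the tokens are scaled by $1/\mathrm{poly}(L)$. Without this scaling, the resulting bound is exponential in $L$* [18].
- *Additive and $N$-variable functions of tokens of constant norm are learnable if $A$ has variance $2/(L^3m)$.* This is the theorem of Wang, Shen, Hu and Cao [21]. Their key observation is that the hidden states of different inputs become nearly parallel, so the backward correlation decays only polynomially.

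Two issues remain.

- All three results make $AX_l$ polynomially small in $L$. They do not say whether a network with the usual initialization can learn long-range targets.
- They concern one recurrent layer. In practice layers are stacked, and higher layers are observed to have longer memory, even before training [10, 12].

We consider a stack of $D$ Elman layers with a one-hidden-layer head:
$$
\begin{aligned}
&u^0_l=X_l,\qquad h^j_0=0,\qquad h^j_l=\phi\big(\sqrt{\gamma_j}\,W_jh^j_{l-1}+A_ju^{j-1}_l\big)\in\mathbb R^m,\qquad u^j_l=h^j_l/\|h^j_l\|,\\
&h_o=\phi\big(U[u^1_L;\dots;u^D_L]/\sqrt D\big)\in\mathbb R^m,\qquad f(\theta,x)=B^Th_o .
\end{aligned}\tag{1}
$$
Here $0/0=0$. The trained weights $\theta=(W_j,A_j,U)$ start with independent $N(0,2/m)$ entries, and $B\sim N(0,I_m)$ stays fixed. The gains $\gamma_j$ equal $1$ unless stated otherwise. No scale in (1) depends on $L$. We ask:

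- Can this network learn long-range targets with complexity **polynomial in $L$**?
- **How many layers** does it need, and what does each layer contribute?

**Our Result.** Put $\alpha_j=(2/3)^j$, $\alpha=\alpha_D$, $\kappa=2\sqrt2/(3\pi)$, and
$$\Lambda=\Lambda_D(L)=\frac32\cdot\frac{(\kappa L)^{\alpha}-1}{\alpha}=\frac32\int_{1/\kappa}^L(\kappa t)^\alpha\,\frac{dt}t .\tag{2}$$

**Theorem 1 (Informal).** *In the over-parameterized regime, SGD on (1) learns degree-$p$ targets in $e^{(1+o(1))\Lambda}L^{O(p)}$ steps. It needs $e^{(1-o(1))\Lambda}L^{-O(1)}$ steps even for the target $X_1$.*

**Contribution.**

- *We prove polynomial learnability of long-range targets with no length-dependent scaling. For one layer, we show that such scaling is unavoidable in this regime.*
- *We prove a strict depth hierarchy for learning, with the exact exponent and leading constant at each depth. The depth needed for polynomial complexity is determined up to an additive constant.*
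- *We identify the mechanism. The alignment of hidden states compounds across layers, and layer $j$ forgets on the time scale $l^{1-(2/3)^j}$.*

**Notions.** Norms are Euclidean for vectors, spectral for matrices, and Frobenius for parameters $\theta$. Tokens are unit vectors in $\mathbb R^d$. The positive constants $c,C$ are absolute unless stated otherwise, and $c_\epsilon,C_\epsilon$ depend only on $\epsilon\in(0,1/2]$. Throughout, $1\le D\le L$ and $L\ge L_0(\epsilon)$. We write $a=b\pm\delta$ for $|a-b|\le\delta$.

## 2 Preliminaries

### 2.1 Function Complexity

For $\psi(z)=\sum_{p\ge0}c_pz^p$, let $\mathscr C(\psi,R)=\sum_p|c_p|R^p$.

### 2.2 Concept Class

View $x$ as a vector in $\mathbb R^{dL}$. Our targets and their complexity are
$$F^*(x)=\sum_k\psi_k(\langle\beta_k,x\rangle),\quad\|\beta_k\|\le1,\qquad \mathscr C(F^*)=1+\sum_k\mathscr C(\psi_k,L^3).\tag{3}$$
This form covers the additive and $N$-variable targets of [21], with no restriction on the number or spacing of the variables. If the $\psi_k$ have degree $p$ and their coefficients have absolute sum $L^{O(p)}$, then $\mathscr C(F^*)=L^{O(p)}$.

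### 2.3 Results on Positive Definite Functions

Let $\|\cdot\|_\Theta$ be the norm of the reproducing kernel Hilbert space of a kernel $\Theta$.

**Proposition 2.1** ([4]). *Products and convergent nonnegative combinations of positive definite kernels are positive definite. If $w>0$ and $\Theta-w\langle x,x'\rangle^p$ is positive definite, then $\|\langle\beta,\cdot\rangle^p\|_\Theta\le w^{-1/2}\|\beta\|^p$.*

**Proposition 2.2** ([9]). *For standard Gaussians $Z,Z'$ with correlation $r$,*
$$2\,\mathbb E\,\phi(Z)\phi(Z')=\Gamma(r):=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{\pi},\qquad 2\,\mathbb P(Z,Z'>0)=\Sigma(r):=\frac12+\frac{\arcsin r}\pi .$$

Both functions increase from $0$ to $1$ on $[-1,1]$ and have nonnegative Taylor coefficients. Moreover $\Gamma'=\Sigma$ and $\Gamma(0)=1/\pi$.

## 3 Main Results

Let $(x_k,y_k)$ be i.i.d. examples with $y_k=\pm1$, and let $\ell(z)=\log(1+e^{-z})$.

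**Algorithm 1 (SGD).** Draw $\theta^0$ and $B$ as above. For $k=1,\dots,n$, set
$$\theta^k=\theta^{k-1}-\frac{2\eta}m\nabla_\theta\,\ell\big(y_kf(\theta^{k-1},x_k)\big).$$
Gradients are computed by backpropagation with $\phi'(0)=0$.

We measure the probability that a label drawn from the logistic model is wrong:
$$\mathrm{err}(\theta)=\mathbb E_{x,y}\frac1{1+e^{yf(\theta,x)}}=\mathbb E_{x,y}\,|\ell'(yf(\theta,x))| .$$
The population 0-1 error is at most $2\,\mathrm{err}$. The population cross-entropy is at least $-\log(1-\mathrm{err})$.

**Theorem 2.** *Suppose $yF^*(x)\ge1$ almost surely for a target (3). Let $\eta=1/(2L)$, $n\ge2$ and $m\ge(nL)^C$. Then*
$$\frac1n\sum_{k=0}^{n-1}\mathbb E\,\mathrm{err}(\theta^k)\le L^{C_\epsilon}e^{(1+\epsilon)\Lambda}\,\mathscr C(F^*)^2\,\frac{\log^2n}n .$$

For the lower bounds, let $\Theta$ be the limiting tangent kernel, given by (4) below.

**Theorem 3.** *Let $x$ be uniform on $\{\pm1\}^L$, let $\eta>0$ be arbitrary, and let $m\ge(nL(1+\eta))^C$.*

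*(a) If $y=X_1$, then for all $k\le n$,*
$$\mathbb E\,\mathrm{err}(\theta^k)\ge\tfrac12-CL^{-1/3}-n\eta\,L^{C_\epsilon}e^{-(1-\epsilon)\Lambda}.$$

*(b) If $n\le L^{-C}e^{\Lambda/60}$, then with probability at least $1-1/L$ over the sample, every $g\in\mathrm{span}\{\Theta(x_i,\cdot):i\le n\}$ satisfies $\mathbb E_x(g(x)-X_1)^2\ge1-1/L$.*

*(c) Fix $D$ and any gains $\gamma_1,\dots,\gamma_D>0$, and let $y=X_{\lceil L/2\rceil}$. With $c,C,L_0$ depending on $D$ and the gains, for all $k\le n$,*
$$\mathbb E\,\mathrm{err}(\theta^k)\ge\tfrac12-CL^{-1/3}-n\eta\,e^{-cL^\alpha}.$$

For the task $y=X_1$, let $n_D(L)$ be the least $n$ such that, for some $\eta\le1$ and all sufficiently large $m$, the average error in Theorem 2 is at most $1/4$.

**Corollary 4.** *We have*
$$(1-\epsilon)\Lambda-C_\epsilon\log L\le\log n_D(L)\le(1+\epsilon)\Lambda+C_\epsilon\log L.$$
*For fixed $D$, this gives $\log n_D(L)\sim(3/2)^{D+1}(\kappa L)^{(2/3)^D}$. For $D=D(L)$, the number $n_D(L)$ is polynomially bounded if and only if $D\ge\log_{3/2}\log L-O(1)$.*

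**Proof.** Apply Theorems 2 and 3(a). For the last claim, write $\Lambda=\frac32\log(\kappa L)(e^z-1)/z$ with $z=\alpha\log(\kappa L)$. This is $O(\log L)$ exactly when $z=O(1)$. ∎

**Remark 3.1.** Part (a) bounds training time. Part (b) shows that other ways of fitting the kernel still need $e^{\Omega(\Lambda)}L^{-O(1)}$ samples. Part (c) also covers fixed multipliers on the $A_j$, since by homogeneity they leave every $u^j_l$ unchanged.

**Remark 3.2.** Parts (a) and (c) do not depend on the head. Taking $(1,L)$ as the output node in their proofs covers the plain Elman network with a linear readout of unit variance. At unit gain this is $f=B^Th^1_L/\sqrt L$, which therefore needs $e^{\Omega(L^{2/3})}$ steps.

## 4 Sketch Proof of the Main Theorem

This section states the intermediate results. Complete proofs are in the supplementary materials.

Regard (1) as a directed graph, with tokens at the nodes $(0,l)$. For $j\ge1$, node $(j,l)$ has parents $(j,l-1)$ and $(j-1,l)$, with weights $1-a^j_l$ and $a^j_l$, where
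$$a^j_l=(1+\gamma_j+\dots+\gamma_j^{l-1})^{-1}.$$
The first parent is absent for $l=1$. At unit gain, $a^j_l=1/l$. The head $o$ has parents $(1,L),\dots,(D,L)$, each with weight $1/D$. Write $a_{vw}$ for the weight of parent $w$ at node $v$.

For two inputs, put $\rho_l=\langle X_l,X'_l\rangle$, $K^0_l=\rho_l$ and $\Theta^0_l=0$. Define
$$r_v=\sum_wa_{vw}K_w,\qquad K_v=\Gamma(r_v),\qquad \Theta_v=\Sigma(r_v)\Big(r_v+\sum_wa_{vw}\Theta_w\Big),\qquad\Theta=\Theta_o .\tag{4}$$
By induction along paths, the last parenthesis and $\Theta_v$ have absolute value at most $2L$. All these quantities are power series in $\rho$ with nonnegative coefficients, absolutely convergent on $[-1,1]^L$. In particular, $\Theta$ is positive definite.

**Theorem 5.** *Let the gains be arbitrary and let $m\ge(nL(1+\eta))^C$. Fix the training examples and two further inputs. With probability at least $1-1/(nL)$, for all $k\le n$ and all $x,x'$ among these $n+2$ inputs,*
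$$f(\theta^k,x)=f(\theta^0,x)+\sum_{i\le k}b_i\Theta(x_i,x)\pm\frac1L,\qquad b_i=\eta y_i\big|\ell'(y_if(\theta^{i-1},x_i))\big|,$$
*and $\langle h_o(x),h_o(x')\rangle=K_o(x,x')\pm1/L$ at initialization.*

### 4.1 Calculation on Kernel Matrix

#### 4.1.1 Forward Correlation

Let $e^j_l=1-K^j_l$ and $Y^j_l=(\kappa l)^{\alpha_j}$. In one step, the layer below adds about $e^{j-1}_l/l$ to $e^j_l$, and the ReLU removes about $\kappa(e^j_l)^{3/2}$. Balancing the two suggests $\sqrt{e^j_l}\approx Y^j_l/(\kappa l)$. The next theorem gives the bounds we need, uniformly in depth.

**Theorem 6.** *(a) If $\rho_l\ge0$ for $l\ge2$, then for all $j,l\ge1$,*
$$\sqrt{e^j_l}\le\frac{(1+\epsilon)Y^j_l+6/\epsilon}{\kappa l}.$$

*(b) Let $\rho_2,\dots,\rho_L$ be independent uniform signs and let $s=\lfloor L^{0.99}\rfloor$. Put $\mu=L^{3/4}$ if $D=1$, and $\mu=L^{1/2}$ otherwise. There is $Q=Q(\epsilon)\ge1$ such that, with probability at least $1-e^{-c_\epsilon\mu}$, some set $\mathcal B\subset(s,L]$ of at most $\mu$ times satisfies*
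$$e^j_l\ge V_l:=(1-\epsilon)\frac{\big((Y^D_l)^2-Q(Y^D_s)^2\big)_+}{(\kappa l)^2}$$
*for all $\rho_1\in[-1,1]$, $1\le j\le D$ and $l\notin\mathcal B$.*

#### 4.1.2 Backward Correlation

Each node multiplies the backward correlation by $\Sigma(r_v)$. Let $\sigma^j_l$ be the value of $\Sigma(r^j_l)$ at $\rho=0$.

**Theorem 7.** *(a) We have $\sigma^j_l\ge\exp(-Cl^{\alpha_j-1})$ and $\prod_{l\le L}\sigma^D_l\ge L^{-C_\epsilon}e^{-(1+\epsilon)\Lambda}$.*

*(b) Let $x,x'$ be independent and uniform on $\{\pm1\}^L$, and let $\bar x$ be $x$ with its first bit flipped. Then $K_o(x,\bar x)\ge1-CL^{-2/3}$ and*
$$\mathbb E\,|\Theta(x',x)-\Theta(x',\bar x)|\le L^{C_\epsilon}e^{-(1-\epsilon)\Lambda}.$$

*(c) In the setting of Theorem 3(c), flip bit $\lceil L/2\rceil$ instead. Then (b) holds with $e^{-cL^\alpha}$ as the last bound.*

#### 4.1.3 Complexity of Functions

A single path from a token to the head pays a factor of about $1/l$ in each layer. Its weight is superpolynomially small when $D$ grows. However, a path can wait about $l^{1-\alpha_j}$ steps in layer $j$ at constant cost. Summing over waiting times leaves only $\prod_jl^{-\alpha_j}\ge l^{-2}$. This is the main step in the next result.

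**Theorem 8.** *Let $D'=\min(D,\lceil\log_{3/2}\log L\rceil)$. Every monomial of degree $p$ in $\rho_{l_0},\dots,\rho_L$ has coefficient at least*
$$L^{-5p-3}\prod_{l=l_0}^L\sigma^{D'}_l$$
*in $\Theta$. Consequently, $\|F^*\|_\Theta^2\le L^{C_\epsilon}e^{(1+\epsilon)\Lambda}\mathscr C(F^*)^2$.*

Theorem 2 follows from Theorems 5 and 8 by a regret bound. For Theorem 3, we use Theorem 7 to show that the predictor barely changes when the label bit is flipped.

## 5 Discussion

The balance in Section 4.1.1 explains the variance $L^{-3}$ in [21]. Injecting decorrelation $L^{-3}$ per step gives $e\approx L^{-2}$, and hence memory of order $L$. In a stack, layer $j+1$ receives decorrelation of order $l^{2\alpha_j-3}$ per step. As $j$ grows, the lower layers supply the same scale without knowing the length. The successive memory scales are $l^{1/3},l^{5/9},l^{19/27},\dots$

The head reads all layers because recent tokens reach the top layer only weakly. It can combine a recent token from a low layer with an old token from a high one.

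Our hierarchy concerns initializations that do not depend on $L$. If the variance may be tuned to $L$, one layer already has polynomial complexity, and [21] obtains a smaller power of $L$ than we do for additive targets.

## 6 Related Work

**Overparameterized neural network.** The infinite-width tangent kernel of RNNs was derived in [1, 22]. Finite-width results include [3] for ReLU RNNs, [7] for diagonal RNNs, and [19] for linear recurrences. Our proof of Theorem 5 uses three ideas from [3]: Gram–Schmidt to handle shared weights, nets on blocks of coordinates, and sparsity of sign changes.

The $3/2$-power behavior of the ReLU correlation map was analyzed in [11, 13]. Its use in bounding the backward correlation of an RNN is from [21]. Chen et al. [8] observed in mean-field theory that input noise limits the memory of vanilla RNNs. Treating compositional kernels as generating functions follows [16].

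**Generalization Ability of Deep Learning.** The closest learning guarantees are [2, 18, 21], and our regret argument follows [6, 14]. The depth separations for recurrent models in [15, 17, 23] concern expressivity. Ours concerns training, for a target that is linear in the input. For feedforward ReLU networks on the sphere, depth does not change the eigenvalue decay rate of the tangent kernel [5]. Corollary 4 shows that for recurrent kernels it changes the dependence on length superpolynomially.

## 7 Conclusion and Future Work

At standard initialization, the cost of learning long-range dependencies with a wide ReLU stack is $e^{(1+o(1))\Lambda_D(L)}$ up to polynomial factors. About $\log_{3/2}\log L$ layers make it polynomial, and fewer do not.

The lower bounds hold in the kernel regime, where the width is polynomially large in the training time. We do not know whether feature learning in narrower networks can avoid them. We have not optimized the polynomial factors, and gated cells remain to be studied.

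## References

[1] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR, 2021.

[2] Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS, 2019.

[3] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.

[4] N. Aronszajn. Theory of reproducing kernels. Trans. AMS, 1950.

[5] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[6] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.

[7] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

[8] M. Chen, J. Pennington, S. Schoenholz. Dynamical isometry and a mean field theory of RNNs. ICML, 2018.

[9] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

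[10] C. Gallicchio. Short-term memory of deep RNN. ESANN, 2018.

[11] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.

[12] M. Hermans, B. Schrauwen. Training and analysing deep recurrent neural networks. NeurIPS, 2013.

[13] K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? NeurIPS, 2020.

[14] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[15] Y. Levine, O. Sharir, A. Ziv, A. Shashua. On the long-term memory of deep recurrent networks. arXiv:1710.09431.

[16] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[17] M. Lizaire, M. Rizvi-Martel, É. Dupuis, G. Rabusseau. On the role of depth in the expressivity of RNNs. arXiv:2604.02201.

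[18] A. Panigrahi, N. Goyal. Learning and generalization in RNNs. NeurIPS, 2021.

[19] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] L. Wang, B. Shen, B. Hu, X. Cao. On the provable generalization of recurrent neural networks. arXiv:2109.14142.

[22] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[23] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

# Supplementary Materials

## A Flowchart of the Proofs

- Lemmas 9–10 → Lemmas 11–14 → Theorem 5.
- Theorem 6 → Theorem 7 → Theorem 8.
- Theorems 5, 7 and 8 → Theorems 2 and 3.

The second chain concerns only the recursion (4) and can be read on its own.

## B Some Probability Theory Lemmas

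**Lemma 9.** *Suppose a computation accesses independent matrices, each with $m$ rows and i.i.d. $N(0,2/m)$ entries, only through products $q\mapsto Mq$. Suppose it makes at most $T$ adaptive queries to each matrix. Then, on an enlarged probability space, each $M$ admits a standard Gaussian matrix $G\in\mathbb R^{m\times T}$ and a random linear isometry $\iota$ from the span of its queries into $\mathbb R^T$ such that $Mq=\sqrt{2/m}\,G\iota(q)$ on this span.*

**Proof.** Orthonormalize the queries in order. Each new direction is determined by the past and is orthogonal to the earlier directions. Conditionally on the past, its image is therefore $N(0,2I/m)$. Use these images, rescaled, as the columns of $G$. Use an independent Gaussian column whenever a query adds no new direction. ∎

The next lemma is uniform over vectors, so it applies even though $\iota(q)$ depends on $G$.

**Lemma 10.** *Let $G\in\mathbb R^{m\times T}$ be standard Gaussian, let $1\le k\le m$, and put $\xi=CT^2\log m\sqrt{k/m}$. With probability at least $1-3e^{-k}$, for all unit vectors $a,a',b,b'$:*

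*(a) the average over the rows of $\psi(g)=\mathbf 1\{ga>0,\ ga'>0\}(gb)(gb')$ is within $\xi$ of its Gaussian mean;*

*(b) for every $t>0$, the fraction of rows with $|ga|\le t$ is at most $t+\xi$;*

*(c) $\|(Ga)_I\|\le\xi\sqrt m$ for every set $I$ of at most $k$ coordinates.*

**Proof.** Intersections of three sets defined by inequalities of degree at most two have VC dimension $O(T^2)$. By the VC law of large numbers [20] and the bounded differences inequality, all their empirical frequencies are accurate to $C(T+\sqrt k)/\sqrt m$, with probability at least $1-e^{-k}$. This gives (b).

For (a), integrate the frequencies of $\{\pm\psi>t\}$ over $0<t<\tau=CT\log m$. The remainder is bounded pointwise by $(\|g\|^2-\tau)_+$. This variable has mean at most $1/m$ and sub-exponential norm $O(T)$. Bernstein's inequality bounds its average by $CT\sqrt{k/m}$, with probability at least $1-e^{-k}$.

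For (c), use $\mathbb P(\|G_I\|>\sqrt k+\sqrt T+t)\le e^{-t^2/2}$ and a union bound over at most $m^k$ row sets. ∎

## C Technical Lemmas for RNN

Fix inputs $x,x'$, a radius $R\ge1$, and $m\ge(LR)^C$ with $C$ large. Primes refer to $x'$. The letter $P$ denotes a quantity bounded by $(LR\log m)^{O(1)}$, with an exponent independent of $C$. Each lemma in this section holds with probability at least $1-Pm^{-0.1}$.

There are $N=DL+1$ nodes other than tokens. For $v=(j,l)$, put $h_v=\sqrt{a^j_l}\,h^j_l$ and $M_v=[W_j,A_j]$. Put $M_o=U$. By homogeneity,
$$z_v=M_vq_v,\qquad h_v=\phi(z_v),$$
where $q_v$ has one block for each parent $w$. This block is $\sqrt{a_{vw}}$ times $h_w$, $u_w$ or a token.

**Lemma 11.** *At initialization, up to errors $Pm^{-0.45}$, we have $\|q_v\|=\|h_v\|=1$, $\langle q_v,q'_v\rangle=r_v$ and $\langle h_v,h'_v\rangle=K_v$. At most $Pm^{0.7}$ coordinates of the vectors $z_v$ have absolute value at most $m^{-0.8}$.*

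**Proof.** Apply Lemmas 9 and 10 with $k=\lceil m^{0.1}\rceil$. They give
$$\|h_v\|^2=(1\pm2\xi)\|q_v\|^2,\qquad\cos\angle(h_v,h'_v)=\Gamma(\cos\angle(q_v,q'_v))\pm C\xi .$$
Since $\|q_v\|^2$ is a convex combination of $1$ and the parents' squared norms, all norms are $1\pm CN\xi$. Hence
$$\cos\angle(q_v,q_v')=\sum_wa_{vw}\cos\angle(h_w,h'_w)\pm CN\xi,$$
where a token contributes $\rho_l$. As $\Gamma$ is 1-Lipschitz, the errors add along paths. The last assertion is Lemma 10(b) with $t=Cm^{-0.3}$. ∎

We now linearize the network. A change $\dot h=(\dot h_w)_w$ changes the blocks of $q_v$ by $\sqrt{a_{vw}}$ times
$$\dot h_w,\qquad (I-u_wu_w^T)\dot h_w/\|h_w\|,\qquad\text{or}\quad0,$$
respectively. Call the result $\dot q_v$. Let $\mathcal M$ be the strictly block triangular map $\dot h\mapsto(M_v\dot q_v)_v$ on $\mathbb R^{Nm}$, and let $\mathcal S=\mathrm{diag}(\mathbf 1\{z>0\})$.

A parameter direction $\Delta$, with block $\Delta_v$ corresponding to $M_v$, produces
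$$\dot z=\mathcal M\mathcal S\dot z+\zeta,\qquad\zeta_v=\Delta_vq_v,\qquad\dot h=\mathcal S\dot z,\qquad\langle\nabla f,\Delta\rangle=B^T\dot h_o .\tag{5}$$
At initialization, put $\mathcal R=(I-\mathcal{MS})^{-1}$ and $\mathcal T=\mathcal{RM}$. Then $\mathcal R=I+\mathcal{TS}$. Let $\Pi_I$ denote projection onto the coordinates in $I$.

**Lemma 12.** *We have $\|\mathcal T\|,\|\mathcal R\|\le P$. For all $|I|\le m^{3/4}$, we have $\|\Pi_I\mathcal T\Pi_I\|\le Pm^{-1/8}$.*

**Proof.** Fix a unit vector $b$. The vector $\dot z=\mathcal Tb$ solves $\dot z=\mathcal M\dot h$, $\dot h=\mathcal S\dot z+b$. Together with the forward pass, this takes at most $2L$ queries per matrix. Apply Lemmas 9 and 10 with any $k$ for which $\xi\le1/(10N)$. As above, $\|h_v\|,\|q_v\|\in[1/2,2]$.

The symmetry $g\mapsto-g$ gives $2\,\mathbb E\,\mathbf 1\{ga>0\}(ga')^2=1$ for all unit $a,a'$. Therefore
$$\|(\mathcal S\dot z)_v\|^2\le(1+2\xi)\|\dot q_v\|^2,\qquad\|\dot z_v\|\le2\|\dot q_v\|.$$
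Put $t_v=\|\dot h_v\|/\|h_v\|$. Comparing blocks gives $\|\dot q_v\|\le\|q_v\|\max_wt_w$, where $w$ ranges over the parents. Thus
$$t_v\le(1+3\xi)\max_wt_w+2\|b_v\|,$$
and $t_v\le CN$. With failure probability at most $3Ne^{-k}$, we obtain $\|\mathcal Tb\|\le CN^2$. By Lemma 10(c), also $\|\Pi_I\mathcal Tb\|\le CN^2\xi$ for all $|I|\le k$.

Take a $1/2$-net of the unit sphere on each support of size $\nu$. These nets have at most $(5Nm)^\nu$ points in total. With $k=\lceil2\nu\log(5Nm)\rceil$, a union bound gives
$$\|\mathcal T\Pi_I\|\le CN^2,\qquad\|\Pi_I\mathcal T\Pi_I\|\le CN^2\xi\qquad(|I|\le\nu).$$
The choice $\nu=\lceil m^{3/4}\rceil$ proves the second assertion. For the first, take $\nu=\lfloor m/(N\log m)^{C_1}\rfloor$, with $C_1$ large enough that $\xi\le1/(10N)$. Then split all coordinates into at most $P$ sets of size at most $\nu$. ∎

**Lemma 13.** *We have $\frac2m\langle\nabla f(\theta^0,x),\nabla f(\theta^0,x')\rangle=\Theta(x,x')\pm Pm^{-0.1}$.*

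**Proof.** By Lemma 12, the maps $\Delta\mapsto\dot h_v$ in (5) have norm at most $P$ and rank at most $m$. Let $J$ be this map for $v=o$, so that $\nabla f=J^TB$.

Take $\Delta$ to be an independent copy of $\theta^0$. Given $\theta^0$, both $\langle J^TB,J'^TB\rangle$ and $\frac m2\langle J\Delta,J'\Delta\rangle$ have mean $\mathrm{tr}(JJ'^T)$ and variance at most $Pm$. By Chebyshev's inequality,
$$\tfrac2m\langle\nabla f,\nabla f'\rangle=\langle\dot h_o,\dot h'_o\rangle\pm Pm^{-0.45}.$$

Given $\theta^0$, the dotted vectors are Gaussian with covariance of norm at most $P/m$. With high probability, $\dot h_v,\dot q_v$ and their primed versions thus have norm at most $P$. Their inner products with $u_v,u_v'$ and with $q_v,q'_v$, respectively, are at most $Pm^{-1/2}$ in absolute value. In particular,
$$\langle\dot q_v,\dot q'_v\rangle=\sum_wa_{vw}\langle\dot h_w,\dot h'_w\rangle\pm Pm^{-0.45}.$$

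The vectors $z_v,z'_v,\dot z_v,\dot z'_v$ are the images under $[M_v,\Delta_v]$ of the queries
$$(q_v,0),\quad(q'_v,0),\quad(\dot q_v,q_v),\quad(\dot q'_v,q'_v).$$
Let $Z$ be a centered Gaussian vector whose covariance $V$ is the Gram matrix of these queries. Lemmas 9 and 10 give
$$\langle\dot h_v,\dot h'_v\rangle=2\,\mathbb E\big[\mathbf 1\{Z_1,Z_2>0\}Z_3Z_4\big]\pm Pm^{-0.45}.$$

Form $V_0$ from $V$ by setting the off-diagonal $2\times2$ blocks to zero and giving the first block unit variances and correlation $r_v$. Then $\|V-V_0\|\le Pm^{-0.45}$. Since $\|V^{1/2}-V_0^{1/2}\|\le\|V-V_0\|^{1/2}$, the two Gaussian vectors can be coupled at $L^2$ distance $Pm^{-0.225}$. The signs of their first two coordinates then differ with probability at most $Pm^{-0.225}$. Cauchy–Schwarz and Proposition 2.2 yield
$$\langle\dot h_v,\dot h'_v\rangle=\Sigma(r_v)\Big(r_v+\sum_wa_{vw}\langle\dot h_w,\dot h'_w\rangle\Big)\pm Pm^{-0.1}.$$
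This is (4). Since $0\le\Sigma\le1$, the errors again add along paths. ∎

**Lemma 14.** *For all $\|\theta-\theta^0\|\le R/\sqrt m$,*
$$\|\nabla f(\theta,x)-\nabla f(\theta^0,x)\|\le Pm^{3/8}.$$
*Along any segment in this ball, the change in $f$ is the line integral of $\nabla f$.*

**Proof.** Call a point $\theta$ of the ball *close* if $\|z_v(\theta)-z_v(\theta^0)\|\le m^{-0.45}$ for all $v$. Use tildes for quantities at a close point.

The weight matrices entering $\mathcal M$ have at most $Dm$ columns, so with high probability their norms are at most $P$. Hence $\|\tilde q_v-q_v\|$ and $\|\tilde{\mathcal M}-\mathcal M\|$ are at most $Pm^{-0.45}$.

A coordinate of $z$ that changes sign either started within $m^{-0.8}$ of zero or moved by more than $m^{-0.8}$. There are at most $Pm^{0.7}$ coordinates of each kind. So $\mathcal E=\tilde{\mathcal S}-\mathcal S$ is supported on a set $I$ with $|I|\le m^{3/4}$.

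For $\|\Delta\|=1$, equation (5) at $\theta$ can be rewritten as
$$\dot z=\mathcal T\mathcal E\dot z+\mathcal R\zeta^*,\qquad\zeta^*=\tilde\zeta+(\tilde{\mathcal M}-\mathcal M)\tilde{\mathcal S}\dot z .\tag{6}$$
Project onto $I$ and use $\|\Pi_I\mathcal T\Pi_I\|\le1/2$. This gives $\|\Pi_I\dot z\|\le P\|\zeta^*\|$. Substituting in (6),
$$\|\dot z\|\le P\|\zeta^*\|\le P+Pm^{-0.45}\|\dot z\|.$$
Thus $\|\dot z\|\le P$ and $\|\zeta^*-\zeta\|\le Pm^{-0.45}$.

Along a segment of close points, each coordinate of $z$ is Lipschitz. Its derivative vanishes almost everywhere on its zero set. Therefore (5) gives the true derivative almost everywhere. Starting at $\theta^0$, we conclude that $z$ moves by at most $PR/\sqrt m<m^{-0.45}$ as long as the segment stays close. By continuity, the whole ball is close. This also proves the integral formula.

Finally, let $\bar B\in\mathbb R^{Nm}$ equal $B$ on block $o$ and zero elsewhere. By (6),
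$$\langle\nabla f(\theta)-\nabla f(\theta^0),\Delta\rangle=\langle(I+\mathcal{ST})^T\bar B,\mathcal E\dot z\rangle+\bar B^T\mathcal{SR}(\zeta^*-\zeta).$$
Given $\theta^0$, the coordinates of $(I+\mathcal{ST})^T\bar B$ are centered Gaussians of variance at most $P$. With high probability they are all bounded by $P$, and $\|B\|\le2\sqrt m$. The two terms are then at most $P\sqrt{|I|}$ and $Pm^{0.05}$. ∎

## D Generalization Properties: Proofs of Theorems 5, 2 and 3

**Proof of Theorem 5.** Take $R=3n(1+\eta)L$. Apply Lemmas 11, 13 and 14 to all pairs of inputs. For $C$ large, the total failure probability is at most $1/(nL)$. For all $\theta,\theta'$ in the ball,
$$\tfrac2m\langle\nabla f(\theta,x),\nabla f(\theta',x')\rangle=\Theta(x,x')\pm m^{-0.05}.$$
A step taken inside the ball has length at most $3\eta\sqrt{L/m}$, so all iterates stay inside. By the integral formula, step $i$ changes $f(\cdot,x)$ by $b_i(\Theta(x_i,x)\pm m^{-0.05})$. Summing over $i$ proves the first claim. The second is Lemma 11. ∎

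**Proof of Theorem 2.** With probability at least $1-2/n$, Theorem 5 holds and $|f(\theta^0,x_k)|\le C\sqrt{\log n}$ for all $k$. The second statement uses that $B$ is independent of $h_o$ and $\|h_o\|\le2$. Work on this event, and put
$$g_k=\sum_{i\le k}b_i\Theta(x_i,\cdot),\qquad g^*=(\log n+C\sqrt{\log n}+1)F^*,\qquad t_k=y_kf(\theta^{k-1},x_k).$$
Then $y_k(g_{k-1}-g^*)(x_k)\le t_k-\log n$. Using $|\ell'|\le\min(1,\ell)$, $\eta\Theta\le1$ and convexity of $\ell$,
$$
\begin{aligned}
\|g_k-g^*\|_\Theta^2-\|g_{k-1}-g^*\|_\Theta^2&\le2\eta|\ell'(t_k)|(t_k-\log n)+\eta\ell(t_k)\\
&\le2\eta/n-\eta\ell(t_k).
\end{aligned}
$$
Thus $\sum_k|\ell'(t_k)|\le2L\|g^*\|^2_\Theta+2$. Off the event, this sum is at most $n$. Since example $k$ is independent of $\theta^{k-1}$, we have $\mathbb E|\ell'(t_k)|=\mathbb E\,\mathrm{err}(\theta^{k-1})$. Take expectations and apply Theorem 8. ∎

**Proof of Theorem 3(a) and (c).** Let $x$ be a test input and let $\bar x$ be $x$ with the label bit flipped. The function $|\ell'|$ is 1-Lipschitz, and $|\ell'(t)|+|\ell'(-t)|=1$. Hence
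$$\mathrm{err}(\theta^k)\ge\tfrac12-\mathbb E_x\min\big(1,|f(\theta^k,x)-f(\theta^k,\bar x)|\big).$$
By Theorem 5, the full expectation of the last term is at most
$$\frac3L+\mathbb E\min\big(1,|B^T(h_o(x)-h_o(\bar x))|\big)+\eta\sum_{i\le n}\mathbb E|\Theta(x_i,x)-\Theta(x_i,\bar x)|,$$
with $h_o$ taken at initialization. Theorems 5 and 7 give $\|h_o(x)-h_o(\bar x)\|\le CL^{-1/3}$, except with probability $1/L$. So the middle term is $O(L^{-1/3})$. Theorem 7 bounds the sum. ∎

**Proof of Theorem 3(b).** We may assume $D'=D$. Otherwise $\Lambda=O(\log L)$, and no $n\ge1$ is admissible when $C$ is large.

On the cube,
$$\Theta(x,x')=\sum_S\lambda_S\chi_S(x)\chi_S(x'),\qquad\chi_S(x)=\prod_{l\in S}X_l.$$
Here $\lambda_S$ is at least the power series coefficient of $\prod_{l\in S}\rho_l$. Theorem 7(b) gives $\lambda_{\{1\}}=\mathbb E[\rho_1\Theta]\le L^Ce^{-0.99\Lambda}$.

Let $I$ be the last $\lceil L^{0.9}\rceil$ positions and let $p=\lceil10\log(2n)/\log L\rceil$. Since $\Lambda\ge cL^\alpha$, Theorem 7(a) gives $\prod_{l\in I}\sigma^D_l\ge e^{-0.01\Lambda}$. By Theorem 8,
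$$\lambda_S\ge\lambda_*:=L^{-8}(2n)^{-50}e^{-0.01\Lambda}\qquad(S\subset I,\ |S|\le p).$$

Put $o_{ik}=|I|^{-1}\sum_{l\in I}X_{i,l}X_{k,l}$. By Hoeffding's inequality, $|o_{ik}|\le L^{-0.1}$ for all $i\ne k$, except with probability $2n^2e^{-L^{0.7}/2}\le1/L$. On this event $|o_{ik}|^p\le1/(2n)$.

Expanding $o_{ik}^p$ gives a fixed convex combination of the products $\chi_S(x_i)\chi_S(x_k)$ with $S\subset I$ and $|S|\le p$. For $g=\sum_ib_i\Theta(x_i,\cdot)$ with arbitrary $b$, Parseval's identity therefore gives
$$\mathbb Eg^2\ge\lambda_*^2\sum_{i,k}b_ib_ko_{ik}^p\ge\lambda_*^2\|b\|^2/2,\qquad|\mathbb E\,gX_1|\le\lambda_{\{1\}}\sqrt n\,\|b\|.$$
The cosine between $g$ and $X_1$ is thus at most $L^Cn^{51}e^{-0.98\Lambda}$ in absolute value. This is at most $1/L$ when the constant in the theorem is large enough, which proves the claim. ∎

## E Forward Correlation: Proof of Theorem 6

For $z\in[0,2]$, write $\Phi(z)=1-\Gamma(1-z)=z-\omega(z)$. Then (4) becomes
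$$e^j_l=\Phi\Big(\frac{(l-1)e^j_{l-1}+e^{j-1}_l}{l}\Big).\tag{7}$$
The function $\Phi$ is increasing, concave and 1-Lipschitz, with $z/2\le\Phi(z)\le z$. From $\omega'(z)=1-\Sigma(1-z)=\frac2\pi\arcsin\sqrt{z/2}$ we get
$$\omega'(z)\ge\tfrac{3\kappa}2\sqrt z,\qquad\omega'(z)=\tfrac{3\kappa}2\sqrt z\,(1+O(z)),\qquad\kappa z^{3/2}\le\omega(z)\le\tfrac12z^{3/2}.\tag{8}$$
We repeatedly use $(Y^{j-1}_l)^2=(Y^j_l)^3$.

**Proof of (a).** The argument of $\Phi$ in (7) is at least $e^j_l$. So (8) gives
$$le^j_l+\kappa l(e^j_l)^{3/2}\le(l-1)e^j_{l-1}+e^{j-1}_l .\tag{9}$$
Put $Z^j_l=(1+\epsilon)^2(Y^j_l)^2+36/\epsilon^2$. We show by induction that $e^j_l\le Z^j_l/(\kappa l)^2$. For $j=0$, this follows from the hypothesis on $\rho$.

For $j\ge1$, write $Z=Z^j_l$. We have $l^2/(l-1)\le l+2$ for $l\ge2$, and $Z^{j-1}_l\le Z^{3/2}/(1+\epsilon)+Z$. Since $\sqrt Z\ge6/\epsilon$, the right side of (9) is at most
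$$\frac{(l+3)Z+Z^{3/2}/(1+\epsilon)}{(\kappa l)^2}\le\frac{lZ+Z^{3/2}}{(\kappa l)^2}.$$
The last expression is the left side of (9) evaluated at $Z/(\kappa l)^2$. That side is increasing, so the induction is complete. ∎

**Proof of (b).** For $j\ge0$ and $Q\ge1$, define
$$V^j_l[Q]=(1-\epsilon)\frac{\big((Y^j_l)^2-Q(Y^j_s)^2\big)_+}{(\kappa l)^2}.$$
These numbers lie in $[0,1-\epsilon]$ and vanish for $l\le s$.

*Step 1: a subsolution.* We claim that for $Q\ge Q_0(\epsilon)$ and $j\ge1$,
$$V^j_l\le\Phi\Big(\frac{(l-1)V^j_{l-1}+V^{j-1}_l}l\Big).\tag{10}$$
Assume $V=V^j_l>0$ and put $Y=Y^j_l$. Then $Y\ge\sqrt Q\,Y^j_s\ge\sqrt Q$ and $V\le1/Y\le Q^{-1/2}$. Using $(Y^j_{l-1})^2\ge(1-2/l)Y^2$, we obtain
$$(l-1)V^j_{l-1}\ge lV-\frac{2(1-\epsilon)Y^2}{(\kappa l)^2},\qquad V^{j-1}_l\ge\frac{(1-\epsilon)(1-Q^{-1/2})Y^3}{(\kappa l)^2}.$$
Also $\kappa lV^{3/2}\le(1-\epsilon)^{3/2}Y^3/(\kappa l)^2$. For large $Q$, the argument of $\Phi$ in (10) is therefore at least
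$$V+\frac{1-3Q^{-1/2}}{\sqrt{1-\epsilon}}\kappa V^{3/2}\ge z_*:=V+(1+\epsilon/4)\kappa V^{3/2}.$$
Since $V\le Q^{-1/2}$, (8) gives $\omega(z_*)\le(1+\epsilon/4)\kappa V^{3/2}$ for large $Q$. This proves (10).

Define the deficit $R^j_l=l(V^j_l-e^j_l)_+$. By (7), (10) and the properties of $\Phi$,
$$R^j_s=0,\qquad R^j_l\le\big(R^j_{l-1}+V^{j-1}_l-e^{j-1}_l\big)_+ .\tag{11}$$

*Step 2: the first layer.* Use $Q=Q_0$. Since $V^0_l-e^0_l\le\rho_l-\epsilon$, we have $R^1_l\le S_l$, where
$$S_s=0,\qquad S_l=(S_{l-1}+\rho_l-\epsilon)_+.$$
Let $\mathcal B=\{l>s:S_l>L^{1/4}\}$. This set does not depend on $\rho_1$.

Each time in $\mathcal B$ lies in a maximal interval on which $S>0$. Such an interval has length at least $L^{1/4}$, and $\sum(\rho_l-\epsilon)>0$ on it. If $|\mathcal B|>\mu$, the union of these intervals has some size $k>\mu$ and consists of at most $kL^{-1/4}$ intervals. Counting endpoints and using Hoeffding's inequality,
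$$\mathbb P(|\mathcal B|>\mu)\le\sum_{k>\mu}L^{2kL^{-1/4}}e^{-\epsilon^2k/2}\le e^{-c_\epsilon\mu}.$$

*Step 3: absorbing the deficits.* Assume $|\mathcal B|\le\mu$. Wherever $V^j_l[Q+Q_0]>0$,
$$l\big(V^j_l[Q]-V^j_l[Q+Q_0]\big)\ge cs^{2\alpha_j}/L .$$
This is at least $cL^{0.32}$ for $j=1$ and $cL^{-0.12}$ for $j=2$. Step 2 thus gives $e^1_l\ge V^1_l[2Q_0]$ for $l\notin\mathcal B$.

If $D\ge2$, apply (11) with $Q=2Q_0$:
$$R^2_l\le\sum_{k\in\mathcal B}V^1_k\le L^{1/2}(\kappa s)^{-2/3}\le CL^{-0.16}.$$
Hence $e^2_l\ge V^2_l[3Q_0]$ for every $l$. Now (11) gives $e^j_l\ge V^j_l[3Q_0]$ for all $j\ge2$.

Finally, for $l>s$, the expression $(\kappa l)^{2\alpha_j}(1-Q(s/l)^{2\alpha_j})_+$ is nonincreasing in $j$. So $V^j_l\ge V^D_l$ for $j\le D$, and (b) holds with $Q=3Q_0$. ∎

## F Backward Correlation: Proof of Theorem 7

Comparing sums with the integral (2) gives, uniformly in $D$,
$$\frac32\sum_{l\le L}Y^D_l/l=\Lambda+O(1).\tag{12}$$

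**Proof of (a).** At $\rho=0$ we have $r^j_l\ge0$, so $\sigma^j_l\ge1/2$. Put $e=e^j_l$ and $z=1-r^j_l$. Then $z\le2e$ and $z\le e+z^{3/2}/2$. By (8),
$$-\log\sigma^j_l=-\log(1-\omega'(z))\le\tfrac{3\kappa}2\sqrt e+Ce .$$
Since $Y^j_l\le l^{2/3}$, Theorem 6(a) gives $Ce\le C'\big(\sqrt{Y^j_l}+1\big)/l\le(\epsilon Y^j_l+C_\epsilon)/l$. Therefore
$$-\log\sigma^j_l\le\frac{\frac32(1+2\epsilon)Y^j_l+C_\epsilon}{l}.$$
Both claims follow, using (12) and renaming $\epsilon$. ∎

**Proof of (b).** For the pair $(x,\bar x)$, we have $\rho_l=1$ for $l\ge2$. Theorem 6(a) gives $K_o\ge r_o\ge1-CL^{-2/3}$.

The pairs $(x',x)$ and $(x',\bar x)$ share the same uniform signs $\rho_2,\dots,\rho_L$. Write $\delta(\cdot)$ for the absolute difference of a quantity between these two pairs. Work on the event of Theorem 6(b), and put $Y=Y^D$.

Let $\tau$ be the first time outside $\mathcal B$ with $Y_\tau^2\ge2QY_s^2$. Put $\lambda_l=1-\frac{3\kappa}2\sqrt{V_l}$ for $l\notin\mathcal B$, and $\lambda_l=1$ otherwise. By (8), $\Sigma(r^j_l)\le\lambda_l$ for both pairs. Also $\lambda_l\ge1/2$. We claim that
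$$\delta(\Theta)\le L^C\prod_{\tau<l\le L}\lambda_l .\tag{13}$$
If no such $\tau\le L$ exists, the product is empty and (13) is trivial.

Otherwise $e^j_\tau\ge\tau^{-2}$ for $1\le j\le D$. The bound $e^j_l\ge l^{-2}$ persists for $l>\tau$, because (7) and (8) give
$$e^j_l\ge\Phi\Big(\frac1{l(l-1)}\Big)\ge\frac{1-1/l}{l(l-1)}=l^{-2}.$$
So $r^j_l$, for $l>\tau$, and $r_o$ lie in $[-1/2,1-L^{-2}]$. On this interval $\Sigma$ is $L$-Lipschitz.

Let $d_l=\max_{j\ge1}\delta(K^j_l)$ and $d'_l=\max_{j\ge1}\delta(\Theta^j_l)$. For $l>\tau$, induction on $j$ gives $\delta(r^j_l)\le d_{l-1}$. Hence (4) implies
$$d_l\le\lambda_ld_{l-1},\qquad d'_l\le\lambda_l(1-1/l)d'_{l-1}+d'_l/l+3L^2d_{l-1}.$$
The second inequality gives $d'_l\le\lambda_ld'_{l-1}+6L^2d_{l-1}$. Iterate from $d_\tau\le1$ and $d'_\tau\le4L$, and then apply (4) at the head. This proves (13).

To bound the product, consider the numbers
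$$\tfrac32(1-\epsilon)\big(Y_l-\sqrt{2Q}\,Y_s\big)/l .$$
Outside $\mathcal B$, they are negative before $\tau$ and at most $1-\lambda_l$ after $\tau$. On $\mathcal B\cup\{\tau\}$, they are at most $\frac32s^{\alpha-1}$. Thus (12) gives
$$\sum_{l>\tau}(1-\lambda_l)\ge(1-\epsilon)\Lambda-C_\epsilon Y_s\log L-C\mu s^{\alpha-1}.$$
The last term is $O(L^{0.42})=o(\Lambda)$ for $D=1$, and $O(1)$ for $D\ge2$.

For the middle term, put $s'=L^{0.995}$. Then $Y_s\le Y_{s'}^{0.995}$, and (2) gives $\Lambda\ge Y_{s'}\log L/200$. Young's inequality yields $C_\epsilon Y_s\log L\le\epsilon\Lambda+C'_\epsilon\log L$.

So $\delta(\Theta)\le L^{C_\epsilon}e^{-(1-3\epsilon)\Lambda}$ on the event. Its complement contributes at most $4Le^{-c_\epsilon\mu}\le e^{-\Lambda}$, since $\Lambda=o(\mu)$ uniformly in $D$. Rename $\epsilon$. ∎

**Proof of (c).** Constants may now depend on $D$ and the gains. Let $l_*=\lceil L/2\rceil$. Let $j_*$ be the first layer with gain greater than $1$, or $D+1$ if there is none.

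*Layers below $j_*$.* Let $\hat e$ solve the unit-gain recursion (7) with the same $\rho$. Let $i(j)$ count the unit-gain layers among the first $j$. We claim that $e^j_l\ge c\,\hat e^{\,i(j)}_l$ for $j<j_*$.

If $\gamma_j<1$, then $a^j_l\ge1-\gamma_j$, so $e^j_l\ge(1-\gamma_j)e^{j-1}_l/2$. If $\gamma_j=1$, use induction on $l$ and the concavity bound $\Phi(cz)\ge c\Phi(z)$ for $c\le1$. This proves the claim.

Apply Theorem 6(b) to $\hat e$ for each of the pairs $(x',x)$ and $(x',\bar x)$. Except with probability $2e^{-c\mu}$, for all but $2\mu=o(L)$ times $l\ge l_*$, both pairs satisfy
$$(1-a^j_l)\Sigma(r^j_l)\le\lambda_l:=1-cL^{\alpha-1}\qquad(1\le j<j_*).$$
For $\gamma_j=1$ this follows from the claim and (8). For $\gamma_j<1$ it follows from $1-a^j_l\le\gamma_j$. Set $\lambda_l=1$ at the exceptional times.

Since $\Sigma$ is $\frac12$-Hölder, (4) gives
$$
\begin{aligned}
\delta(K^j_l)&\le\lambda_l\delta(K^j_{l-1})+a^j_l\delta(K^{j-1}_l),\\
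\delta(\Theta^j_l)&\le\lambda_l\delta(\Theta^j_{l-1})+a^j_l\delta(\Theta^{j-1}_l)+CL\,\delta(r^j_l)^{1/2}.
\end{aligned}\tag{14}
$$
Unrolling these inequalities produces polynomially many paths. The product of the $\lambda_l$ over any interval of length at least $L/5$ in $[l_*,L]$ is at most $e^{-cL^\alpha}$. The first line therefore gives $\delta(r^j_l)\le e^{-cL^\alpha}$ for $l\ge3L/4$. The second, started at time $\lceil3L/4\rceil$, gives $\delta(\Theta^j_L)\le e^{-cL^\alpha}$, with a smaller $c$.

*Remaining layers.* All differences vanish before time $l_*$. From then on, $a^{j_*}_l\le\gamma_{j_*}^{1-l}\le e^{-cL}$. Using (14) with $\lambda_l=1$, all differences in layers $j\ge j_*$ are at most $e^{-cL}$. Applying (4) at the head and adding the failure probability proves the bound on $\mathbb E\,\delta(\Theta)$.

*The pair $(x,\bar x)$.* Here $e^0_l=2\cdot\mathbf 1\{l=l_*\}$ and $e^j_l\le(1-a^j_l)e^j_{l-1}+a^j_le^{j-1}_l$. For $l\ge l_*$, either $1-a^j_l\le\gamma_j<1$ or $a^j_l\le2/L$. Induction on $j$ gives $e^j_l\le C(\log L)^j/(l-l_*+1)$. Thus $K_o\ge r_o\ge1-CL^{-2/3}$. ∎

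## G Complexity of Functions: Proof of Theorem 8

All series below have nonnegative coefficients, so discarding terms gives lower bounds. A hat on a series denotes removal of its constant term.

For even $k\ge2$, the $k$-th Taylor coefficients of $\Gamma(r)$ and $r\Sigma(r)$ at zero are at least $ck^{-5/2}$. Re-expand at a point $r_0\in[1/(2\pi),1)$. The coefficient of order $k$ is then at least the original one, and at least $r_0$ times the original coefficient of order $k+1$. Hence there is an absolute $b\in(0,1)$ such that, at every such $r_0$:

- the $k$-th coefficient of $\Gamma$ is at least $\Sigma(r_0)b^{k-1}$ for $k\ge1$;
- the $k$-th coefficient of $r\Sigma(r)$ is at least $b^{k+1}$ for $k\ge0$.

At $\rho=0$, the values $r_o$ and $r^j_l$ with $l\ge2$ lie in this range.

**Step 1: transmitting one token.** Fix a position $i$. Let $w(j,t)$ be the coefficient of $\rho_i$ in $K^j_t$. We show that one of the following holds:

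- (I) $w(j,L)\ge L^{-3.5}$ for some $1\le j<D'$;
- (II) $w(D'-1,t)\ge L^{-3.5}$ for some $i\le t\le L$.

By the chain rule, $w(0,t)=\mathbf 1\{t=i\}$ and
$$w(j,t)=\sigma^j_t\big[(1-1/t)\,w(j,t-1)+w(j-1,t)/t\big].$$
Thus $w$ is a sum over paths from $(0,i)$. A path that enters layer $j$ at time $t'$ and leaves at time $t$ collects the factor $t^{-1}\prod_{l=t'}^t\sigma^j_l$ there.

Put
$$H_j=\lceil i^{1-\alpha_j}\rceil\le i,\qquad T_j=i+\sum_{1\le k\le j}(H_k-1).$$
Let $J$ be the largest $j\in[0,D'-1]$ with $T_j\le L$. Keep the paths that visit between $1$ and $H_j$ nodes in each layer $1\le j\le J$. Their times lie in $[i,\min(L,D'i)]$. By Theorem 7(a), each layer contributes a factor of at least $c/(D'i)$. Since $\sum_{j\ge1}\alpha_j=2$ and $D'=O(\log\log L)$,
$$\sum_{t=i}^{T_J}w(J,t)\ge\prod_{j=1}^J\frac{cH_j}{D'i}\ge(c/D')^{D'}i^{-2}\ge L^{-2-o(1)}.$$

If $J=D'-1$, the largest summand gives (II). Otherwise $T_{J+1}>L$, so $L-i+1\le D'H_{J+1}$. Extend every path into layer $J+1$ and along that layer to time $L$. This multiplies its weight by at least $L^{-1}e^{-CD'}$, which gives (I).

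Assign each position one valid type.

**Step 2: merging tokens of type (II).** Put $\xi_t=\hat K^{D'-1}_t/t$. For $t\ge2$, the series $\hat K^{D'}_t$ dominates, coefficient by coefficient,
$$\sigma^{D'}_t\sum_{k\ge1}b^{k-1}\big((1-1/t)\hat K^{D'}_{t-1}+\xi_t\big)^k .$$
Also $\hat K^{D'}_1$ dominates $\xi_1/2$. We may therefore start at time $2$, with $\xi_2$ replaced by $\xi_2+\xi_1/4$.

Consider a monomial $\prod_t\xi_t^{k_t}$ of degree $q\ge1$ whose first index is $t_0$. Use the term $k=k_{t_0}$ at time $t_0$, and the term $k=k_t+1$ at each later time. This shows that its coefficient in $\hat K^{D'}_L$ is at least $b^qL^{-1}\prod_{t\ge t_0}\sigma^{D'}_t$.

Now substitute the linear terms from (II). Any monomial of degree $q\ge1$ in type (II) variables of index at least $l_0$ has coefficient at least
$$L^{-1}\big(bL^{-4.5}/4\big)^q\prod_{l\ge l_0}\sigma^{D'}_l\tag{15}$$
in $\hat K^{D'}_L$.

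**Step 3: the head.** The series $\Theta$ dominates $r_o\Sigma(r_o)$, and $\hat r_o=D^{-1}\sum_j\hat K^j_L$. Take a monomial of degree $p$ whose type (II) part has degree $q$.

Use one factor $\hat r_o$ for each of its $p-q$ type (I) variables, counted with multiplicity. Each contributes at least $L^{-4.5}$. If $q\ge1$, use one more factor, which contributes at least $1/L$ times (15). At most $p$ factors are used. The coefficient in $\Theta$ is therefore at least
$$b^{2p+1}4^{-p}L^{-4.5p-2}\prod_{l\ge l_0}\sigma^{D'}_l\ge L^{-5p-3}\prod_{l\ge l_0}\sigma^{D'}_l .$$

**Step 4: the norm bound.** Every coefficient of $\langle x,x'\rangle^p=(\sum_l\rho_l)^p$ is at most $L^p$. Put $w_0=L^{-3}\prod_{l\le L}\sigma^{D'}_l$. Then $\Theta-w_0L^{-6p}\langle x,x'\rangle^p$ has nonnegative coefficients, so it is positive definite. Proposition 2.1 and the triangle inequality give
$$\|F^*\|_\Theta\le w_0^{-1/2}\,\mathscr C(F^*).$$
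By Theorem 7(a), $w_0^{-1}\le L^{C_\epsilon}e^{(1+\epsilon)\Lambda_{D'}(L)}$. Either $D'=D$ or $\Lambda_{D'}(L)=O(\log L)$, and the theorem follows in both cases. ∎
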